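\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Error Analysis of Regular Fourier Features\\
for Nonstationary Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regular Fourier features approximate the kernel of a harmonizable Gaussian process by sampling its spectral density on a grid. Jawaid, Karatas, and Seewig proved an explicit error bound for this approximation and showed that it is uniformly consistent on bounded sets. We give a shorter proof of both statements, with the same hypotheses and constants. Rounding frequencies to the grid turns the approximation into an integral of a step function over the whole plane. The error bound is then a single triangle inequality, in which sampling and truncation enter together as one $L^1$ distance. Consistency follows from uniform continuity and does not need the bound. We also prove the required properties of the spectral density directly, without quoting the differentiability and continuity criteria of quadratic mean calculus.
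\end{abstract}

\section{Introduction}\label{sec:intro}
Gaussian processes (GPs) are a standard model for unknown functions, but exact computation with them takes time cubic in the number of locations~\citep{rasmussen.2006}. Fourier features lower this cost by replacing the kernel with a finite sum of harmonics. For stationary kernels, the frequencies can be drawn at random~\citep{rahimi.2007} or placed on a grid~\citep{shinozuka.1972}.

\citet{jawaid.2026} study the grid construction for harmonizable processes, whose spectral density depends on two frequencies and may be complex. Their main result (Theorem~2 of their paper) bounds the kernel error and establishes consistency. Their proof splits off the tail of the spectral integral, estimates the rest cell by cell, and sums the estimates. For consistency, it applies the resulting bound and then returns to an intermediate estimate to show that the inner limit exists. The regularity of the density comes from a lemma that rests on several results of \citet{loeve.1978}.

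We write the kernel and its approximation as integrals over the same domain, after which one comparison of integrands suffices. This note offers:
\begin{itemize}
    \item A proof of the full theorem of \citet{jawaid.2026} that consists of one identity and one displayed line for each of its two parts (Theorem~\ref{thm:main}).
    \item A direct derivation of the properties of the spectral density that the theorem needs (Lemma~\ref{lem:density}), so that no result of their paper is assumed.
\end{itemize}

\section{Background}\label{sec:background}
Let $\{\Gamma(\omega)\}$ be a centered, complex, square-integrable process whose covariance $S(\omega,\omega')=\mathrm{E}[\Gamma(\omega)\overline{\Gamma(\omega')}]$ is of bounded variation on the plane. The rectangular increments of $S$ then generate a finite complex measure $\dd\dd'S$. The quadratic mean (q.m.) integral $Z(x)=\int_\R \ee^{\ii\omega x}\,\dd\Gamma(\omega)$ is a harmonizable process with spectral distribution $S$, and its kernel is~\citep[Sec.~37.4]{loeve.1978}
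\begin{align}\label{eq:kernel}
    k(x,x')=\mathrm{E}[Z(x)\overline{Z(x')}]
    =\int_{\R^2}\ee^{\ii\xi\cdot u}\,\dd\dd'S(u),
    \qquad u=(\omega,\omega'),\quad \xi=(x,-x').
\end{align}
We keep the abbreviations $u$ and $\xi$ throughout, and write $\lVert\cdot\rVert_1$ for the norm of $L^1(\R^2)$.

The second generalized derivative of $S$ is
\begin{align}\label{eq:derivative}
    s(\omega,\omega')=\lim_{h,h'\to0}
    \frac{S(\omega+h,\omega'+h')-S(\omega+h,\omega')-S(\omega,\omega'+h')+S(\omega,\omega')}{hh'},
\end{align}
wherever this limit exists as the nonzero increments $h$ and $h'$ tend to zero independently.

\subsection{Regular Fourier Features}
Fix a spacing $\Delta\omega>0$ and an integer $m\geq1$. Put $\omega_j=j\Delta\omega$, so that the cutoff is $\omega_m$, and let $\mathcal{I}_m=[-\omega_m,\omega_m)^2$. The features of \citet{jawaid.2026} have the kernel
\begin{align}\label{eq:khat}
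    \hat{k}(x,x')=\Delta\omega^2\sum_{j,l=-m}^{m-1}
    \ee^{\ii(\omega_jx-\omega_lx')}\,s(\omega_j,\omega_l).
\end{align}
Refining the grid at a fixed cutoff means letting $m\to\infty$ with $m\Delta\omega$ constant. The square $\mathcal{I}_m$ does not change in this limit.

\begin{table}[!htbp]
\centering
\caption{The steps of the two proofs. Hypotheses, conclusions, and constants are the same.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & \citet[App.~B]{jawaid.2026} & This note\\
\midrule
Regularity of $s$ & Cited q.m.\ criteria and their corollaries & One norm expansion, used twice\\
Truncation & Separate split and estimate & Contained in one $L^1$ distance\\
Discretization & Estimates on $4m^2$ cells, then summation & One inequality on $\R^2$\\
Consistency & The error bound and a step of its proof & Uniform continuity and $s\in L^1$\\
\bottomrule
\end{tabular}
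\end{table}

\subsection{Related Work}
The closest work is the proof of \citet{jawaid.2026}, which is the only earlier proof of the theorem that we know. Table~\ref{tab:comparison} sets it beside ours. We retain their separation of amplitude from phase by the inequality $\lvert\ee^{\ii\theta}-1\rvert\leq\lvert\theta\rvert$. The norm expansion in our proof of Lemma~\ref{lem:density} is the classical argument behind the criteria of \citet[Sec.~37]{loeve.1978}, and reading a Riemann sum as the integral of a step function is a textbook device. Our contribution is the shorter argument assembled from these tools.

Sums of harmonics with dependent Gaussian coefficients were used for nonstationary simulation by \citet{grigoriu.1993,grigoriu.2010}. The second of these papers obtains the coefficient covariances from values of the generalized spectral density. For stationary kernels, \citet{barnett.2023} use Poisson summation to express the grid error exactly as an aliasing term plus a truncation term. \citet{ehler.2024} and \citet{potts.2026} estimate the error of sampled Fourier transforms for broader classes of functions. The rates in these three papers rely on decay conditions that are not assumed here.

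\section{Regular Fourier Features as a Step-Function Integral}\label{sec:method}
Round every point of the plane down to the infinite grid, and extend the sampled density to a step function:
\begin{align*}
    [u]\coloneqq\Delta\omega\,\bigl(\lfloor\omega/\Delta\omega\rfloor,\lfloor\omega'/\Delta\omega\rfloor\bigr),
    \qquad
    \hat{s}(u)\coloneqq
    \begin{cases}
        s([u]), & u\in\mathcal{I}_m,\\
        0, & u\notin\mathcal{I}_m.
    \end{cases}
\end{align*}
Both coordinates of $u-[u]$ lie in $[0,\Delta\omega)$, and rounding maps $\mathcal{I}_m$ onto the nodes in~\eqref{eq:khat}. The points rounded to a given node form a square of area $\Delta\omega^2$. Therefore
\begin{align}\label{eq:step}
    \hat{k}(x,x')=\int_{\R^2}\ee^{\ii\xi\cdot[u]}\,\hat{s}(u)\,\dd u.
\end{align}

\subsection{Approximation Error}
The lemma below puts $k$ in the same form as~\eqref{eq:step}, and the theorem compares the two integrals. The hypothesis is that of \citet{jawaid.2026}. As in their proof, continuity at a diagonal point refers to $s$ as a function of both variables. Appendix~\ref{app:error} contains the proofs.

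\begin{lemma}\label{lem:density}
Assume that the derivative~\eqref{eq:derivative} exists, is finite, and is continuous at each point $(\omega,\omega)$. Then $s$ is defined on all of $\R^2$ and equals $\partial^2S/\partial\omega\,\partial\omega'$. It is continuous and integrable, and
\begin{align}\label{eq:density}
    k(x,x')=\int_{\R^2}\ee^{\ii\xi\cdot u}\,s(u)\,\dd u.
\end{align}
\end{lemma}

\begin{theorem}[\citealp{jawaid.2026}]\label{thm:main}
Make the assumption of Lemma~\ref{lem:density}. Let $c$ be any constant with $\lVert s\rVert_1\leq c$, and let $\rho_m(\delta)$ be the supremum of $\lvert s(u)-s(v)\rvert$ over points $u,v$ in the closure of $\mathcal{I}_m$ at Euclidean distance at most $\delta$.
\begin{enumerate}
\item[(i)] \emph{Error bound.} At every pair $x,x'\in\R$,
\begin{align*}
    \lvert\hat{k}(x,x')-k(x,x')\rvert
    \leq4\omega_m^2\,\rho_m\bigl(\sqrt2\,\Delta\omega\bigr)
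    +(\lvert x\rvert+\lvert x'\rvert)\,\Delta\omega\,c
    +\int_{\R^2\setminus\mathcal{I}_m}\lvert s(u)\rvert\,\dd u.
\end{align*}
\item[(ii)] \emph{Uniform consistency.} For every bounded set $\mathcal{X}\subset\R$, both limits below exist, and
\begin{align*}
    \lim_{\omega_m\to\infty}\ \lim_{\Delta\omega\to0}\ \sup_{x,x'\in\mathcal{X}}
    \lvert\hat{k}(x,x')-k(x,x')\rvert=0.
\end{align*}
\end{enumerate}
\end{theorem}

\paragraph{Amplitude and phase}
The first and third terms in~(i) together bound the single quantity $\lVert\hat{s}-s\rVert_1$, which is the cost of changing the density. The middle term is the cost of rounding the frequency in the exponential. Remark~\ref{rem:attenuation} shows that rescaling the features removes it.

\section{Conclusion}
We proved the error bound and the uniform consistency of regular Fourier features by writing the grid sum as an integral of a step function. The original proof is already elementary. The present one needs no separate tail estimate for the bound, no summation over cells, and no quantitative estimate for consistency. The inequality behind the bound uses only integrability and the size of $u-[u]$, so it may also be useful for adaptive grids and multidimensional inputs.

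\begin{thebibliography}{11}

\bibitem[Barnett et~al.(2023)]{barnett.2023}
A.~Barnett, P.~Greengard, and M.~Rachh.
Uniform approximation of common Gaussian process kernels using equispaced Fourier grids.
arXiv:2305.11065, 2023.

\bibitem[Ehler et~al.(2024)]{ehler.2024}
M.~Ehler, K.~Gr\"ochenig, and A.~Klotz.
Quantitative estimates: How well does the discrete Fourier transform approximate the Fourier transform on $\R$.
arXiv:2403.03810, 2024.

\bibitem[Gautschi(1972)]{gautschi.1972}
W.~Gautschi.
Attenuation factors in practical Fourier analysis.
\emph{Numerische Mathematik}, 18:373--400, 1972.

\bibitem[Grigoriu(1993)]{grigoriu.1993}
M.~Grigoriu.
Simulation of nonstationary Gaussian processes by random trigonometric polynomials.
\emph{Journal of Engineering Mechanics}, 119(2):328--343, 1993.

\bibitem[Grigoriu(2010)]{grigoriu.2010}
M.~Grigoriu.
A spectral-based Monte Carlo algorithm for generating samples of nonstationary Gaussian processes.
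\emph{Monte Carlo Methods and Applications}, 2010. doi:10.1515/mcma.2010.006.

\bibitem[Jawaid et~al.(2026)]{jawaid.2026}
A.~Jawaid, A.~Karatas, and J.~Seewig.
Regular Fourier features for nonstationary Gaussian processes.
\emph{Transactions on Machine Learning Research}, 2026. arXiv:2602.23006.

\bibitem[Lo\`eve(1978)]{loeve.1978}
M.~Lo\`eve.
\emph{Probability Theory II}. Springer, 4th edition, 1978.

\bibitem[Potts and Tasche(2026)]{potts.2026}
D.~Potts and M.~Tasche.
Computation of the Fourier transform for a continuous integrable function via NFFT.
arXiv:2606.22970, 2026.

\bibitem[Rahimi and Recht(2007)]{rahimi.2007}
A.~Rahimi and B.~Recht.
Random features for large-scale kernel machines.
In \emph{Advances in Neural Information Processing Systems 20}, 2007.

\bibitem[Rasmussen and Williams(2006)]{rasmussen.2006}
C.~E. Rasmussen and C.~K.~I. Williams.
\emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

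\bibitem[Shinozuka and Jan(1972)]{shinozuka.1972}
M.~Shinozuka and C.-M. Jan.
Digital simulation of random processes and its applications.
\emph{Journal of Sound and Vibration}, 25(1):111--128, 1972.

\end{thebibliography}

\appendix

\section{Error Analysis}\label{app:error}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Work in $L^2$ with $\inner{U}{V}=\mathrm{E}[U\overline{V}]$. If $\inner{V_h}{V_{h'}}$ has a finite limit as $h,h'\to0$, then
\begin{align}\label{eq:cauchy}
    \lVert V_h-V_{h'}\rVert^2
    =\inner{V_h}{V_h}-\inner{V_h}{V_{h'}}-\inner{V_{h'}}{V_h}+\inner{V_{h'}}{V_{h'}}\to0.
\end{align}
The quotient in~\eqref{eq:derivative} is $\inner{G_h(\omega)}{G_{h'}(\omega')}$, where $G_h(\omega)=(\Gamma(\omega+h)-\Gamma(\omega))/h$. Existence on the diagonal lets us take $V_h=G_h(\omega)$ in~\eqref{eq:cauchy}, so by completeness $G_h(\omega)$ converges to some $\Gamma'(\omega)$. Hence $s(\omega,\omega')=\inner{\Gamma'(\omega)}{\Gamma'(\omega')}$ everywhere, and this is the mixed partial derivative of $S=\inner{\Gamma(\omega)}{\Gamma(\omega')}$. Continuity at $(\omega,\omega)$ lets us take $V_h=\Gamma'(\omega+h)$ and $h'=0$ in~\eqref{eq:cauchy}. Thus $\Gamma'$ is continuous, and so is $s$.

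By the fundamental theorem of calculus in each variable, the increment of the continuous function $S$ over a rectangle is the integral of $s$ over that rectangle. So $\dd\dd'S$ and $s(u)\,\dd u$ agree on rectangles, and hence on bounded Borel sets. The integral of $\lvert s\rvert$ over any square is therefore at most the total variation of $\dd\dd'S$. It follows that $s$ is integrable and that the two measures coincide, which turns~\eqref{eq:kernel} into~\eqref{eq:density}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
~\\
\emph{(i)} Put $\theta(u)=\xi\cdot(u-[u])$, so that $\lvert1-\ee^{\ii\theta}\rvert\leq\lvert\theta\rvert\leq(\lvert x\rvert+\lvert x'\rvert)\Delta\omega$ on all of $\R^2$. Subtracting~\eqref{eq:density} from~\eqref{eq:step} and factoring out $\ee^{\ii\xi\cdot[u]}$ gives
\begin{align*}
    \lvert\hat{k}(x,x')-k(x,x')\rvert
    \leq\lVert\hat{s}-\ee^{\ii\theta}s\rVert_1
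    \leq\lVert\hat{s}-s\rVert_1+(\lvert x\rvert+\lvert x'\rvert)\,\Delta\omega\,c.
\end{align*}
This implies the claim, because $\lvert\hat{s}-s\rvert$ is at most $\rho_m(\sqrt2\,\Delta\omega)$ on $\mathcal{I}_m$, which has area $4\omega_m^2$, and equals $\lvert s\rvert$ elsewhere.

\emph{(ii)} Fix the cutoff and let $\Delta\omega\to0$. The function $(u,\xi)\mapsto\ee^{\ii\xi\cdot u}s(u)$ is uniformly continuous on bounded sets, so the integrand in~\eqref{eq:step} converges to it uniformly for $u\in\mathcal{I}_m$ and $x,x'\in\mathcal{X}$. That integrand vanishes outside $\mathcal{I}_m$. Consequently
\begin{align*}
    \lim_{\Delta\omega\to0}\ \sup_{x,x'\in\mathcal{X}}\lvert\hat{k}(x,x')-k(x,x')\rvert
    =\sup_{x,x'\in\mathcal{X}}\Bigl\lvert\int_{\R^2\setminus\mathcal{I}_m}\ee^{\ii\xi\cdot u}s(u)\,\dd u\Bigr\rvert
    \leq\int_{\R^2\setminus\mathcal{I}_m}\lvert s(u)\rvert\,\dd u,
\end{align*}
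and the last integral tends to zero as $\omega_m\to\infty$ because $s\in L^1$.
\end{proof}

\begin{remark}\label{rem:attenuation}
The step function also shows how to remove the location-dependent term. Let $\tau(x)=\int_0^1\ee^{\ii t\Delta\omega x}\,\dd t$, an attenuation factor in the sense of \citet{gautschi.1972}. Integrating the exponential over each grid square gives $\int_{\R^2}\ee^{\ii\xi\cdot u}\hat{s}(u)\,\dd u=\tau(x)\overline{\tau(x')}\,\hat{k}(x,x')$. By~\eqref{eq:density},
\begin{align*}
    \sup_{x,x'\in\R}\bigl\lvert\tau(x)\overline{\tau(x')}\,\hat{k}(x,x')-k(x,x')\bigr\rvert
    \leq\lVert\hat{s}-s\rVert_1.
\end{align*}
Multiplying every feature by $\tau(x)$ thus preserves positive semi-definiteness, does not raise the rank, and makes~(ii) hold with $\mathcal{X}=\R$.
\end{remark}

\end{document}
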